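\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EV}{\mathbb{E}}
\newcommand{\GFt}{\mathbb{F}_2}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\hX}{\hat{X}}
\newcommand{\RR}[1]{\mathcal{R}_{\mathrm{#1}}}
\newcommand{\Rate}[1]{R_{\mathrm{#1}}}
\newcommand{\Rs}{\mathcal{R}^{\star}}
\newcommand{\Ds}{D^{\star}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Common sum reconstruction of a doubly symmetric binary source:\\ exact region and strong converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rate distortion region of two-terminal source coding with Common Sum Reconstruction (CSR) for every doubly symmetric binary source under Hamming distortion. In this problem two terminals exchange one pair of simultaneous messages and must output the same lossy reconstruction of the modulo-two sum of their sources. Adikari and Draper gave two inner bounds and an outer bound, with a gap between them. We prove that their inner bound based on Steinberg's codes is the whole region. We also prove an exponential strong converse. Outside the region, the probability that the terminals agree and meet the distortion target decays exponentially in the blocklength, even if their outputs may differ in a sufficiently small fraction of positions.
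\end{abstract}

\begin{IEEEkeywords}
source coding, common reconstruction, modulo-two sum, strong converse
\end{IEEEkeywords}

\section{Introduction}

Consider two terminals that observe the components $X_1^n$ and $X_2^n$ of a Doubly Symmetric Binary Source (DSBS) with crossover probability $p$. They send each other one message, simultaneously, at rates $R_1$ and $R_2$. Each then estimates the modulo-two sum $Z^n=X_1^n+X_2^n$ within Hamming distortion $D$, and the two estimates have to coincide with high probability. This is the Common Sum Reconstruction (CSR) problem of Adikari and Draper \cite{AD}. It is a model for one exchange in an all-reduce computation, after which both nodes must continue from the same value.

The authors of \cite{AD} derive one inner bound from Steinberg's Common Reconstruction (CR) problem \cite{Steinberg} and another from a lossy version of K\"orner-Marton coding \cite{KM}. Their outer bound drops the requirement of agreement and applies the Wyner-Ziv (WZ) converse \cite{WZ}. It therefore leaves open how much agreement costs. It also leaves open whether a code can do better by combining side information with the linear structure of the sum.

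In this paper we answer both questions. Let $h$ be the binary entropy function, $*$ binary convolution, and $G(q)=h(p*q)-h(q)$. We show that the least achievable distortion at rates $R_1,R_2\geq0$ is
\begin{equation}\label{eq:Dstar}
\Ds(R_1,R_2)=\min\big\{\theta\,(q_1*q_2)+(1-\theta)p\big\},
\end{equation}
where the minimum is over $\theta\in[0,1]$ and $q_1,q_2\in[0,\frac12]$ with $\theta G(q_1)\leq R_1$ and $\theta G(q_2)\leq R_2$. Thus it is optimal to run two CR codes on a fraction $\theta$ of the symbols and to output zero on the rest. This is the first inner bound of \cite{AD}. Our contribution is the matching converse, which we prove in a strong form. For $D<\Ds(R_1,R_2)$, the probability that the terminals agree on a reconstruction with distortion at most $D$ is exponentially small in $n$.

Sec.~\ref{sec:def} fixes the definitions. Sec.~\ref{sec:inner} brings the inner bound of \cite{AD} into the form \eqref{eq:Dstar}. Sec.~\ref{sec:outer} discusses earlier converses, and then states and proves our main result, Theorem~\ref{thm:main}. Sec.~\ref{sec:compare} compares the region with the other two bounds of \cite{AD}, and Sec.~\ref{sec:concl} concludes.

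\section{Definitions and notations}\label{sec:def}

For a DSBS$(p)$, the sequence $X_1^n$ is uniform on $\GFt^n$, and $Z^n=X_1^n+X_2^n$ is i.i.d.\ Bernoulli$(p)$ and independent of $X_1^n$. When $p=0$ the sum is zero and no communication is needed, so we assume $0<p\leq\frac12$. We write $d(\cdot,\cdot)$ for the Hamming distance divided by $n$.

A scheme of length $n$ consists of messages $M_1=\mathcal{E}_1(X_1^n)$ and $M_2=\mathcal{E}_2(X_2^n)$, and of reconstructions
\[
\hZ_1^n=\mathcal{D}_1(X_1^n,M_2),\qquad \hZ_2^n=\mathcal{D}_2(X_2^n,M_1)
\]
in $\GFt^n$. It has rates $(R_1,R_2)$ if each $M_j$ takes at most $2^{nR_j}$ values. A nonnegative triple $(R_1,R_2,D)$ belongs to $\RR{CSR}$ if, for every $\epsilon>0$ and all large $n$, some scheme with rates $(R_1+\epsilon,R_2+\epsilon)$ satisfies
\[
\max_{j}\EV[d(Z^n,\hZ_j^n)]\leq D+\epsilon,\qquad \Pr(\hZ_1^n\neq\hZ_2^n)\leq\epsilon.
\]
The definition in \cite{AD} has $D$ in place of $D+\epsilon$. The two are equivalent for $D>0$, because sending a fraction $\epsilon/D$ of the symbols uncoded removes the slack. At $D=0$ we ask, as usual, for vanishing distortion.

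Logarithms are to base two, $x_+=\max\{x,0\}$, and $\rho=1-2p\in[0,1)$. For $-1\leq u\leq1$ let
\begin{equation}\label{eq:phi}
\begin{split}
\phi(u)&=h\Big(\frac{1-\rho u}{2}\Big)-h\Big(\frac{1-u}{2}\Big)\\
&=\frac{1}{\ln 2}\sum_{k\geq1}\frac{1-\rho^{2k}}{2k(2k-1)}\,u^{2k}.
\end{split}
\end{equation}
Then $G(q)=\phi(1-2q)$. The series shows that $\phi$ is even, that $\phi(0)=0$, and that $w\mapsto\phi(\sqrt w)$ is convex and strictly increasing on $[0,1]$.

\section{Inner bound with two CR codes}\label{sec:inner}

Steinberg \cite{Steinberg} shows that $G$ is the CR rate distortion function of a DSBS$(p)$. We use the direct part. For $q\in[0,\frac12]$, $\epsilon>0$ and all large $n$, there is a map $\psi:\GFt^n\to\GFt^n$ with $\EV[d(X_1^n,\psi(X_1^n))]\leq q+\epsilon$, and a message of rate $G(q)+\epsilon$ computed from $X_1^n$, such that the message and $X_2^n$ recover $\psi(X_1^n)$ with probability at least $1-\epsilon$.

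Following \cite{AD}, let $\RR{A}$ consist of the triples with $R_1\geq G(q_1)$, $R_2\geq G(q_2)$ and $D\geq q_1*q_2$ for some $q_1,q_2\in[0,\frac12]$. Let $\RR{B}$ consist of those with $R_1,R_2\geq0$ and $D\geq p$. Put
\[
\Rs=\conv(\RR{A}\cup\RR{B}).
\]
The last assertion below is \cite[Proposition~1]{AD}, whose proof is sketched there. We give the details, using the dithering that \cite{AD} applies in its K\"orner-Marton scheme.

\begin{prop}\label{prop:inner}
The set $\Rs$ is closed and consists of the nonnegative triples with $D\geq\Ds(R_1,R_2)$. The function $\Ds$ is convex and nonincreasing, and
\begin{equation}\label{eq:cont}
\lim_{\gamma\downarrow0}\Ds(R_1+\gamma,R_2+\gamma)=\Ds(R_1,R_2).
\end{equation}
Moreover, $\Rs\subseteq\RR{CSR}$.
\end{prop}

\begin{proof}
With $w_j=(1-2q_j)^2$, the conditions defining $\RR{A}$ read $R_j\geq\phi(\sqrt{w_j})$ and $D\geq(1-\sqrt{w_1w_2})/2$. The right sides are convex in $(w_1,w_2)$, so $\RR{A}$ is convex. Since $\RR{B}$ is also convex, each point of $\Rs$ is a mixture of one point of $\RR{A}$ and one of $\RR{B}$. This gives \eqref{eq:Dstar}. It also shows that $\Rs$ is the sum of a compact set and the nonnegative orthant, and hence is closed. The properties of $\Ds$ follow.

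By time-sharing with the all-zeros output, it suffices to achieve $\RR{A}$. Take CR codes $\psi_1,\psi_2$ for $q_1,q_2$. Let $O_1^n,O_2^n$ be uniform on $\GFt^n$, and let $\Pi_1,\Pi_2$ be uniform permutations of the coordinates. These four are independent of each other and of the source, and are known to both terminals. For the $j$th code, both terminals add $O_j^n$ to their sequences and apply $\Pi_j$, which preserves the source law. Except with probability $2\epsilon$, both then learn
\[
\hX_j^n=O_j^n+\Pi_j^{-1}\psi_j\big(\Pi_j(X_j^n+O_j^n)\big),\quad j=1,2,
\]
and output $\hX_1^n+\hX_2^n$.

The error $X_j^n+\hX_j^n$ is a function of $(\Pi_j,X_j^n+O_j^n)$, so the two errors are independent. Because of the permutation, each coordinate of the $j$th error has mean at most $q_j+\epsilon$. Hence $\EV[d(Z^n,\hX_1^n+\hX_2^n)]\leq q_1*q_2+2\epsilon$. For some fixed dithers and permutations, this distortion plus $\epsilon^{-1/2}$ times the failure probability is at most $q_1*q_2+2\epsilon+2\sqrt\epsilon$. The resulting scheme has disagreement probability $O(\sqrt\epsilon)$ and distortions at most $q_1*q_2+O(\sqrt\epsilon)$.
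\end{proof}

\section{Outer bound with posterior means}\label{sec:outer}

The closest converse that takes agreement into account is due to Ebrahim Rezagah and Erkip \cite{RE}, who extend \cite{LMW,MI}. They characterize the CR region for sequential messages in terms of auxiliary random variables, and remark that the characterization can be modified for simultaneous messages. They evaluate it for Gaussian sources. They do not identify the optimal auxiliaries for binary sources, and their converse concerns expected distortion.

Strong converses are known for the WZ problem \cite{Oohama,TW,Watanabe}, for interactive function computation \cite{TW}, and for interactive lossy compression, including CR \cite{HWS}. The interactive models let the second message depend on the first, which the CSR problem forbids. Chen, Sun and Xu \cite{CSX} study the DSBS with one central decoder that reconstructs both sources, and find the sum rate for part of the parameter range. They too work with posterior means and supporting hyperplanes.

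Our main result is the following.

\begin{thm}\label{thm:main}
Let $(X_1,X_2)$ be a DSBS$(p)$ with $0<p\leq\frac12$, and let the distortion be Hamming. Then
\[
\RR{CSR}=\conv(\RR{A}\cup\RR{B}).
\]
Furthermore, let $R_1,R_2,D,\delta\geq0$ satisfy $D+\delta/p<\Ds(R_1,R_2)$. There is an $E>0$ such that, for all large $n$, every scheme with rates $(R_1,R_2)$ has
\[
\Pr\big(d(Z^n,\hZ_1^n)\leq D,\ d(\hZ_1^n,\hZ_2^n)\leq\delta\big)\leq2^{-nE}.
\]
\end{thm}

Both parts follow from a finite-length bound on the random variable
\[
\Delta=d(Z^n,\hZ_1^n)+\tfrac1p\,d(\hZ_1^n,\hZ_2^n).
\]

\begin{prop}\label{prop:finite}
For a DSBS$(p)$ with $0<p\leq\frac12$ there are $c,C>0$, depending only on $p$, such that every scheme of length $n$ and rates $(R_1,R_2)$ satisfies, for $0<\gamma\leq1$,
\[
\Pr\big(\Delta<\Ds(R_1+\gamma,R_2+\gamma)-\gamma\big)\leq Ce^{-cn\gamma^2}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
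Let $(R_1,R_2,D)\in\RR{CSR}$ and $0<\epsilon\leq1$. The schemes in the definition have $\EV[\Delta]\leq D+\epsilon+\epsilon/p$. Since $\Delta\geq0$, Proposition~\ref{prop:finite} with $\gamma=\epsilon$ and $n\to\infty$ gives
\[
D+\epsilon+\epsilon/p\geq\Ds(R_1+2\epsilon,R_2+2\epsilon)-\epsilon.
\]
By \eqref{eq:cont}, $D\geq\Ds(R_1,R_2)$. Proposition~\ref{prop:inner} now gives $\RR{CSR}=\Rs$. For the second part, use \eqref{eq:cont} to choose $\gamma$ with $D+\delta/p<\Ds(R_1+\gamma,R_2+\gamma)-\gamma$, and apply Proposition~\ref{prop:finite}.
\end{proof}

It remains to prove Proposition~\ref{prop:finite}. We attach to each position a pair of posterior means $(u,v)$, one for each message. On average such a position uses rates $\phi(u)$ and $\phi(v)$, and a common output can improve on the output zero only if $uv<-\rho$. Sec.~\ref{sec:scalar} bounds this improvement in terms of the rates, up to a correction term. Sec.~\ref{sec:mart} constructs martingales which show that the correction term averages out. Sec.~\ref{sec:proof} combines the two.

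\subsection{A scalar inequality}\label{sec:scalar}

\begin{lem}\label{lem:scalar}
Let $\lambda_0,\lambda_1,\lambda_2\geq0$ and $\Lambda(u,v)=\lambda_0+\lambda_1\phi(u)+\lambda_2\phi(v)$. Suppose that $\Lambda(a,b)\geq ab-\rho$ for all $a,b\in[0,1]$. Then there are even functions $A,B:[-1,1]\to[0,1]$ such that, for all $u,v\in[-1,1]$,
\begin{equation}\label{eq:scalar}
2(-uv-\rho)_++uv\big(A(u)+B(v)\big)\leq\Lambda(u,v).
\end{equation}
\end{lem}

\begin{proof}
If $\rho=0$, take $A=B=\frac12$. The left side of \eqref{eq:scalar} is then $|uv|$. So let $\rho>0$, and write $a=|u|$ and $b=|v|$.

\emph{A quadratic lower bound on $\Lambda$.} By \eqref{eq:phi}, the set
\[
\{(w_1,w_2,z): w_j\in[0,1],\ z\geq\rho+\Lambda(\sqrt{w_1},\sqrt{w_2})\}
\]
is convex. By hypothesis it is disjoint from the open convex cone $\{w_1,w_2>0,\ z<\sqrt{w_1w_2}\}$. Hence some nonzero form $\kappa_0z-\kappa_1w_1-\kappa_2w_2$ is nonnegative on the set and nonpositive on the closure of the cone. That closure contains $(1,0,0)$, $(0,1,0)$ and $(0,0,-1)$, so all $\kappa_j\geq0$. A point of the set with $w_1=w_2=1$ rules out $\kappa_0=0$, and we scale so that $\kappa_0=1$.

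We now have $\kappa_1w_1+\kappa_2w_2\geq\sqrt{w_1w_2}$ on the quadrant, which forces $4\kappa_1\kappa_2\geq1$. We also have $\kappa_1a^2+\kappa_2b^2\leq\rho+\Lambda(a,b)$. The last inequality remains true when we decrease $\kappa_2$ until $4\kappa_1\kappa_2=1$. Put $\alpha=a\sqrt{2\kappa_1/\rho}$ and $\beta=b\sqrt{2\kappa_2/\rho}$. Then
\[
ab=\rho\alpha\beta,\qquad \tfrac\rho2(\alpha^2+\beta^2)\leq\rho+\Lambda(a,b).
\]
Consequently the numbers
\[
r_1=\max_{a}\{\tfrac\rho2\alpha^2-\lambda_1\phi(a)\},\quad
r_2=\max_{b}\{\tfrac\rho2\beta^2-\lambda_2\phi(b)\}
\]
are nonnegative, with $r_1+r_2\leq\rho+\lambda_0$. Choose $\tau\in[-1,1]$ with $r_1\leq\frac{1+\tau}2(\rho+\lambda_0)$ and $r_2\leq\frac{1-\tau}2(\rho+\lambda_0)$. The quantity $\frac{1+\tau}2\lambda_0+\lambda_1\phi(a)$ is nonnegative and is at least $\frac\rho2(\alpha^2-1-\tau)$. Adding the corresponding bound for $b$ gives $\Lambda\geq\rho(f+g)$, where
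\[
f=\tfrac12(\alpha^2-1-\tau)_+,\qquad g=\tfrac12(\beta^2-1+\tau)_+.
\]

\emph{Choice of $A$ and $B$.} After exchanging the two variables if necessary, $\tau\geq0$. Let $\alpha_0=\sqrt{1+\tau}\geq1$ and
\[
A=\Big(\frac1{2\alpha_0^2}-\frac1{2\alpha^2}\Big)_+,\qquad
B=\Big(1-\frac1{2\alpha_0^2}-\frac1{2\beta^2}\Big)_+,
\]
with $A=0$ at $\alpha=0$ and $B=0$ at $\beta=0$. The cases $uv<0$ and $uv\geq0$ of \eqref{eq:scalar} follow, respectively, from
\begin{align}
2(\alpha\beta-1)_+&\leq f+g+\alpha\beta(A+B),\label{eq:neg}\\
\alpha\beta(A+B)&\leq f+g.\label{eq:pos}
\end{align}

Inequality \eqref{eq:neg} is trivial for $\alpha\beta\leq1$. Otherwise let $m=(\alpha^2+\beta^2)/(2\alpha\beta)\geq1$. Dropping the positive parts gives $f+g\geq m\alpha\beta-1$ and $\alpha\beta(A+B)\geq\alpha\beta-m$. These bounds add up to $(m+1)(\alpha\beta-1)$, which proves \eqref{eq:neg}.

For \eqref{eq:pos}, suppose first that $B>0$. Replacing $\alpha$ by $\bar\alpha=\max\{\alpha,\alpha_0\}$ changes neither $A$ nor $f$. Hence
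\begin{align*}
\alpha\beta(A+B)&\leq\bar\alpha\beta\Big(1-\frac1{2\bar\alpha^2}-\frac1{2\beta^2}\Big)\leq\bar\alpha\beta-1\\
&\leq\tfrac12(\bar\alpha^2+\beta^2)-1\leq f+g.
\end{align*}
If $B=0$, then $\beta\leq1$ because $\alpha_0\geq1$. In this case either $A=0$, or $\alpha>\alpha_0$ and $\alpha\beta A=f\beta/(\alpha_0^2\alpha)\leq f$.
\end{proof}

\subsection{Posterior means and four filtrations}\label{sec:mart}

Fix a scheme. Let $S_i=(-1)^{X_{1,i}}$ and $T_i=(-1)^{X_{2,i}}$, and define
\begin{align*}
U_i&=\EV[S_i\mid M_1,S^{i-1},T_{i+1}^n],\\
V_i&=\EV[T_i\mid M_2,S^{i-1},T_{i+1}^n].
\end{align*}
Conditioning on the past of one source and the future of the other is standard in two-way source coding \cite{Kaspi,MI}. For $s,t\in\{\pm1\}$ and $u,v\in[-1,1]$, put
\begin{align*}
K_u(s|t)&=\frac{(1+\rho st)(1+us)}{2(1+\rho ut)},\\
\pi_{u,v}(s,t)&=\frac{(1+\rho st)(1+us)(1+vt)}{4(1+\rho uv)}.
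\end{align*}
Then $\pi_{u,v}$ is a probability distribution with conditional laws $K_u(s|t)$ and $K_v(t|s)$. We write $\pi_{u,v}[H]$ for the mean of a function $H(s,t)$ under it. The source law is $\pi_{0,0}$, and $K_0\geq p$.

\begin{lem}\label{lem:post}
With probability one,
\begin{align*}
\Pr(S_i=s\mid M_1,S^{i-1},T^n)&=K_{U_i}(s|T_i),\\
\Pr(T_i=t\mid M_2,S^n,T_{i+1}^n)&=K_{V_i}(t|S_i).
\end{align*}
\end{lem}

\begin{proof}
Given $(S^i,T^n)$, the law of $S_{i+1}^n$ depends only on $T_{i+1}^n$. As $M_1$ is a function of $S^n$, the likelihood $\ell(s)=\Pr(M_1=m\mid S_i=s,S^{i-1},T^n)$ does not depend on $T^i$. Since $S_i$ is uniform given $(S^{i-1},T_{i+1}^n)$, Bayes' rule shows that $\ell(s)$ is proportional to $1+U_is$ on $\{M_1=m\}$. Given $(S^{i-1},T^n)$, the law of $S_i$ is $K_0(\cdot|T_i)$, so a second use of Bayes' rule gives the first identity. For the second, exchange the terminals and reverse the order of the positions.
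\end{proof}

We reveal the source in four ways. The filtration $\cF$ starts from $T^n$ and reveals $S_1,\dots,S_n$ in turn. The filtration $\cF^+$ does the same, starting from $(M_1,T^n)$. The filtration $\cG$ starts from $S^n$ and reveals $T_n,\dots,T_1$ in turn. The filtration $\cG^+$ does the same, starting from $(M_2,S^n)$. Table~\ref{tab:filt} lists variables that are known just before position $i$ is revealed, and the conditional law of the new symbol. Its first and third rows use that the messages are simultaneous: $M_2$ is determined by $T^n$ alone, and $M_1$ by $S^n$ alone.

\begin{table}[t]
\caption{The four filtrations just before position $i$ is revealed}
\label{tab:filt}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l|l}
Filtration & Known & New symbol\\\hline
$\cF$ & $T_i,\ V_i$ & $S_i\sim K_0(\cdot|T_i)$\\
$\cF^+$ & $T_i,\ U_i,\ V_i,\ \hZ_{2,i}$ & $S_i\sim K_{U_i}(\cdot|T_i)$\\
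$\cG$ & $S_i,\ U_i$ & $T_i\sim K_0(\cdot|S_i)$\\
$\cG^+$ & $S_i,\ U_i,\ V_i,\ \hZ_{1,i}$ & $T_i\sim K_{V_i}(\cdot|S_i)$
\end{tabular}
\end{table}

Each filtration averages over only one of $S_i$ and $T_i$. The next lemma combines two of them to average over both. It is the usual Poisson equation method for Markov chains \cite{GL}, applied to the Gibbs sampler of $\pi_{u,v}$. Let $\osc H=\max H-\min H$.

\begin{lem}\label{lem:split}
For $u,v\in[-1,1]$, every $H:\{\pm1\}^2\to\mathbb{R}$ can be written as $H=\pi_{u,v}[H]+H'+H''$, where $|H'|,|H''|\leq(\osc H)/(2p)$ and
\begin{align*}
\textstyle\sum_tK_v(t|s)H'(s,t)&=0\quad\text{for each }s,\\
\textstyle\sum_sK_u(s|t)H''(s,t)&=0\quad\text{for each }t.
\end{align*}
\end{lem}

\begin{proof}
Let $H_0=H$. For even $k$, obtain $H_{k+1}$ by averaging $H_k$ over $t$ with $K_v(t|s)$. For odd $k$, average over $s$ with $K_u(s|t)$. Both operations preserve the mean under $\pi_{u,v}$, and $|H_k-H_{k+1}|\leq\osc H_k$.

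The total variation distance between $K_u(\cdot|1)$ and $K_u(\cdot|{-1})$ is $\rho(1-u^2)/(1-\rho^2u^2)\leq\rho$, and likewise for $v$. For $k\geq1$, the function $H_k$ depends only on the variable that is averaged next, so $\osc H_{k+1}\leq\rho\osc H_k$. Also $\osc H_1\leq\osc H$. Thus $H_k$ converges to the constant $\pi_{u,v}[H]$. Let $H'$ and $H''$ be the sums of $H_k-H_{k+1}$ over even and odd $k$, respectively. Each term has the required zero mean, and each sum is bounded in absolute value by $(\osc H)/(1-\rho)$.
\end{proof}

Write $\av{\xi_i}=\frac1n\sum_{i=1}^n\xi_i$. Call a random variable $W$ \emph{negligible} if $\Pr(|W|>\eta)\leq Ce^{-cn\eta^2}$ for $0<\eta\leq1$, with $c,C>0$ depending only on $p$. A sum of a fixed number of negligible variables is negligible. We write $W\approx W'$ if $W-W'$ is negligible.

Suppose the $\xi_i$ are martingale differences for one of the four filtrations, and the conditional mean of $2^{|\xi_i|}$ is at most a constant $k_p$ depending only on $p$. Then $\av{\xi_i}$ is negligible. Indeed, $2^{x\xi}\leq1+x\xi\ln2+x^22^{|\xi|}$ for $|x|\leq1$, so $\EV[2^{x\sum_i\xi_i}]\leq e^{nk_px^2}$. Markov's inequality with $x=\pm\eta\ln2/(2k_p)$ then gives
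\begin{equation}\label{eq:conc}
\Pr(|\av{\xi_i}|>\eta)\leq2e^{-n\eta^2/(9k_p)}.
\end{equation}
In particular, this applies whenever $|\xi_i|$ is bounded in terms of $p$.

\subsection{Proof of Proposition~\ref{prop:finite}}\label{sec:proof}

\emph{Step 1: the rates.} Let
\[
\iota_i=\log\frac{K_{U_i}(S_i|T_i)}{K_0(S_i|T_i)}=\log\frac{1+U_iS_i}{1+\rho U_iT_i}.
\]
By Lemma~\ref{lem:post} and the chain rule,
\[
\sum_i\iota_i=\log\frac{P(S^n|M_1,T^n)}{P(S^n|T^n)}=-\log P(M_1|T^n).
\]
Since $M_1$ takes at most $2^{nR_1}$ values,
\begin{equation}\label{eq:count}
\Pr(\av{\iota_i}>R_1+\gamma/2)\leq2^{-n\gamma/2}.
\end{equation}

Let $J_u(t)\in[0,\log\frac1p]$ be the relative entropy of $K_u(\cdot|t)$ with respect to $K_0(\cdot|t)$. Then $\iota_i-J_{U_i}(T_i)$ is a martingale difference for $\cF^+$. We have $2^{\iota_i}\leq1/p$, and the conditional mean of $2^{-\iota_i}$ is at most one. So \eqref{eq:conc} applies with $k_p=(1+1/p)/p$, and $\av{\iota_i}\approx\av{J_{U_i}(T_i)}$.

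Under $\pi_{u,0}$ the signs $s$ and $t$ have means $u$ and $\rho u$. Therefore
\[
\pi_{u,0}[J_u(t)]=\pi_{u,0}\Big[\log\frac{1+us}{1+\rho ut}\Big]=\phi(u).
\]
Apply Lemma~\ref{lem:split} to $H(s,t)=J_{U_i}(t)$ with $(u,v)=(U_i,0)$. By Table~\ref{tab:filt}, $H'(S_i,T_i)$ and $H''(S_i,T_i)$ are bounded martingale differences for $\cG$ and $\cF^+$, respectively. Hence $\av{\iota_i}\approx\av{\phi(U_i)}$. The same argument applies to $M_2$, with $\cF$ and $\cG^+$. Together with \eqref{eq:count}, this shows that
\begin{equation}\label{eq:rates}
\av{\phi(U_i)}\leq R_1+\gamma,\qquad\av{\phi(V_i)}\leq R_2+\gamma,
\end{equation}
except with probability $Ce^{-cn\gamma^2}$, where $c,C$ depend only on $p$.

\emph{Step 2: the distortion.} Let
\[
\mu_i=\pi_{U_i,V_i}[st]=\frac{U_iV_i+\rho}{1+\rho U_iV_i}.
\]
Lemma~\ref{lem:split} with $H=st$ and $(u,v)=(U_i,V_i)$ gives $S_iT_i=\mu_i+\xi_i'+\xi_i''$. Here $\xi_i'$ and $\xi_i''$ are martingale differences for $\cG^+$ and $\cF^+$, both bounded by $1/p$. Regard bits as the real numbers $0$ and $1$. Since $S_iT_i=1-2Z_i$,
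\begin{align*}
|Z_i-\hZ_{1,i}|&=Z_i+\hZ_{1,i}S_iT_i\\
&=p+\hZ_{1,i}\mu_i+(\hZ_{1,i}-\hZ_{2,i})\xi_i''\\
&\quad+(Z_i-p)+\hZ_{1,i}\xi_i'+\hZ_{2,i}\xi_i''.
\end{align*}
By Table~\ref{tab:filt}, the three terms on the last line are bounded martingale differences for $\cF$, $\cG^+$ and $\cF^+$. Also $\hZ_{1,i}\mu_i\geq-(-\mu_i)_+$, and the average of $(\hZ_{1,i}-\hZ_{2,i})\xi_i''$ is at least $-d(\hZ_1^n,\hZ_2^n)/p$. Therefore
\begin{equation}\label{eq:dist}
\Delta\geq p-\av{(-\mu_i)_+}+W_1
\end{equation}
with $W_1$ negligible.

\emph{Step 3: a supporting plane.} The function $2(p-\Ds)$ is concave, nondecreasing and nonnegative on the quadrant, and $(R_1+\gamma,R_2+\gamma)$ is an interior point. Hence there are $\lambda_0,\lambda_1,\lambda_2\geq0$ such that
\begin{equation}\label{eq:plane}
2\big(p-\Ds(r_1,r_2)\big)\leq\lambda_0+\lambda_1r_1+\lambda_2r_2
\end{equation}
for all $r_1,r_2\geq0$, with equality at that point. Taking $\theta=1$ in \eqref{eq:Dstar} gives $\Ds(\phi(a),\phi(b))\leq(1-ab)/2$ for $a,b\in[0,1]$. So \eqref{eq:plane} implies the hypothesis of Lemma~\ref{lem:scalar}. Let $A,B$ be the functions it provides.

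To keep our constants independent of the $\lambda_j$, put
\begin{align*}
F_1(u)&=\min\{\lambda_0+\lambda_1\phi(u),2\},\\
F_2(v)&=\min\{\lambda_2\phi(v),2\}.
\end{align*}
The left side of \eqref{eq:scalar} is at most $2$, and $F_1+F_2\geq\min\{\Lambda,2\}$. Hence \eqref{eq:scalar} also holds with $F_1(u)+F_2(v)$ on the right.

\emph{Step 4: the correction term.} Define
\[
L_{u,v}(s,t)=\frac{F_1(u)-uA(u)t}{1+\rho st}+\frac{F_2(v)-vB(v)s}{1+\rho st},
\]
and let $L_i=L_{U_i,V_i}(S_i,T_i)$. Each fraction is bounded in absolute value by $3/(2p)$. We evaluate $\av{L_i}$ in two ways.

First, the mean of the first fraction over $t\sim K_0(\cdot|s)$ is $F_1(u)$, and the mean of the second over $s\sim K_0(\cdot|t)$ is $F_2(v)$. Using $\cG$ for the first fraction and $\cF$ for the second, we get
\begin{equation}\label{eq:first}
\av{L_i}\approx\av{F_1(U_i)+F_2(V_i)}.
\end{equation}

Second, Lemma~\ref{lem:split}, with the filtrations $\cG^+$ and $\cF^+$, gives
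\begin{equation}\label{eq:second}
\av{L_i}\approx\av{\pi_{U_i,V_i}[L_{U_i,V_i}]}.
\end{equation}
In this mean the factor $1+\rho st$ cancels, which leaves independent signs with means $u$ and $v$. Thus, by Step~3,
\begin{align*}
\pi_{u,v}[L_{u,v}]&=\frac{F_1(u)+F_2(v)-uv\big(A(u)+B(v)\big)}{1+\rho uv}\\
&\geq\frac{2(-uv-\rho)_+}{1+\rho uv}.
\end{align*}
The right side of \eqref{eq:second} is therefore at least $2\av{(-\mu_i)_+}$.

Combining \eqref{eq:dist}, \eqref{eq:first} and \eqref{eq:second}, and using $F_1+F_2\leq\Lambda$, we obtain
\[
\Delta\geq p-\tfrac12\big(\lambda_0+\lambda_1\av{\phi(U_i)}+\lambda_2\av{\phi(V_i)}\big)+W_2
\]
with $W_2$ negligible. When \eqref{eq:rates} holds and $W_2\geq-\gamma$, the case of equality in \eqref{eq:plane} gives $\Delta\geq\Ds(R_1+\gamma,R_2+\gamma)-\gamma$. These conditions fail with probability at most $Ce^{-cn\gamma^2}$, for constants depending only on $p$. This proves Proposition~\ref{prop:finite}, and with it Theorem~\ref{thm:main}.\hfill$\square$

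\section{Comparison of bounds}\label{sec:compare}

We compare $\RR{CSR}$ with the other two bounds of \cite{AD} at equal rates $R_1=R_2=R$, for $0<D<p$. Throughout, $q$ ranges over $[0,\frac12]$. The outer bound of \cite{AD} is $R\geq\Rate{WZ}(D)$, where by \cite{WZ}
\begin{equation}\label{eq:wz}
\Rate{WZ}(D)=\min_{q\leq D}\frac{p-D}{p-q}\,G(q).
\end{equation}
Its K\"orner-Marton inner bound is $R\geq\Rate{C}(D)$. Here $\Rate{C}(D)$ is the least rate of a mixture, with distortion at most $D$, of the rate distortion pairs $(h(p*q*q)-h(q),\,q*q)$ and $(0,p)$.

\begin{prop}\label{prop:compare}
Let $0<D<p\leq\frac12$. The minimum sum rate in $\RR{CSR}$ at distortion $D$ is attained at $R_1=R_2=R^\star(D)$, where
\begin{equation}\label{eq:sym}
R^\star(D)=\min_{q*q\leq D}\frac{p-D}{p-q*q}\,G(q).
\end{equation}
We have $\Rate{WZ}(D)<R^\star(D)$, and $R^\star(D)<\Rate{C}(D)$ if $p<\frac12$. For fixed $p$ and $D\to0$,
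\begin{align*}
R^\star(D)&=h(p)-\tfrac D2\log\tfrac1D+O(D),\\
\Rate{WZ}(D)&=h(p)-D\log\tfrac1D+O(D).
\end{align*}
\end{prop}

\begin{proof}
In \eqref{eq:Dstar}, replace both $w_j=(1-2q_j)^2$ by their average. By convexity, this increases neither the sum rate nor the distortion. So we may take $q_1=q_2=q$, and the least feasible $\theta$ gives \eqref{eq:sym}.

We have $G(q)=h(p)-q\log\frac1q+O(q)$ as $q\to0$, so $q=0$ is not a minimizer in \eqref{eq:sym}. A minimizer therefore has $q<q*q$ and $G(q*q)<G(q)$. Using $q*q$ in \eqref{eq:wz} shows that $\Rate{WZ}(D)<R^\star(D)$.

Let $p<\frac12$. By compactness, a finite mixture attains $\Rate{C}(D)$. Replacing each rate $h(p*q*q)-h(q)$ by $G(q)$ gives a point of $\Rs$. If some component has $0<q<\frac12$, the rate strictly decreases. Otherwise the rate of the mixture is at least $(1-D/p)h(p)$. This is the value of the objective in \eqref{eq:sym} at $q=0$, which exceeds $R^\star(D)$.

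Finally, the fractions in \eqref{eq:wz} and \eqref{eq:sym} are $1+O(D)$, uniformly over feasible $q$. The largest feasible values of $q$ are $D$ and $D/2+O(D^2)$, respectively. The expansion of $G$ gives both estimates.
\end{proof}

At equal rates, agreement thus costs extra rate at every distortion in $(0,p)$. At low distortion it halves, to first order, the rate saved relative to lossless coding. As a numerical example, take $p=0.4$ and $D=0.04*0.04=0.0768$. To three decimals, $\Rate{WZ}(D)=0.588$, $R^\star(D)=0.733$ and $\Rate{C}(D)=0.737$ bits.

\section{Conclusion}\label{sec:concl}

We have determined the CSR region of the doubly symmetric binary source under Hamming distortion, and proved an exponential strong converse for it. Two CR codes, time-shared with the all-zeros output, are optimal at every rate pair, so exploiting the linearity of the sum cannot enlarge the region. Every lossy K\"orner-Marton code is also a CSR code \cite{AD}, so Theorem~\ref{thm:main} is an outer bound for that problem as well, although it does not determine that problem's region. Asymmetric sources and more than two terminals are not covered by our results.

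\end{document}
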